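\documentclass{article}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Robustness at Near-Perfect Consistency for Obnoxious and Dual-Preference Facility Location on a Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how robust a strategyproof mechanism on a segment can be if it must (almost) maximize social welfare whenever its prediction is correct. All guarantees are required to hold for every number of agents. For obnoxious facility location, the best robustness of a $1$-consistent mechanism that is strategyproof in expectation is exactly $\frac{1+\ln 2}{1-\ln 2}\approx 5.518$. For dual preferences with private types, no $1$-consistent mechanism has bounded robustness. There, as $\eps\to0$, the best robustness at consistency $1+\eps$ is $\Theta(1/\eps)$ for deterministic mechanisms, $\Theta(\eps^{-1/3})$ for universally strategyproof ones, and $\exp\big((\sqrt2+o(1))\sqrt{\ln(1/\eps)\ln\ln(1/\eps)}\big)$ for those that are strategyproof in expectation.
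\end{abstract}

\section{Introduction}

A \emph{mechanism with predictions} \cite{agrawal,xulu} receives a guess of the optimal outcome along with the agents' reports. It is judged by two approximation ratios \cite{purohit}: its \emph{consistency}, when the guess is right, and its \emph{robustness}, when the guess is arbitrary.

Istrate and Bonchi\c{s} \cite{ib} brought this framework to \emph{obnoxious facility location}, where agents want the facility far away. On a segment they achieve consistency $1+\eps$ with robustness $1+4/\eps$, and they prove this optimal among deterministic mechanisms that only output endpoints. They obtain the same curve, under a relaxed incentive requirement, for \emph{dual preferences} \cite{zouli,fs}, where some agents want the facility nearby. They leave randomized mechanisms as an open problem.

Their results suggest that robustness must grow like $1/\eps$, and that the two models behave alike. We show that neither is true once all strategyproof mechanisms are allowed, and we give matching lower bounds for the improvements.

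\subsection{Contributions and Outline}

For obnoxious agents we find the exact optimal robustness of $1$-consistent randomized mechanisms (Algorithm~\ref{alg:obn}, Theorem~\ref{thm:obn}). For dual preferences we show that the optimal robustness diverges as $\eps\to0$, but more slowly than any power of $1/\eps$, and we find the leading term of its logarithm (Algorithm~\ref{alg:dual}, Theorem~\ref{thm:dual}). No distribution over deterministic strategyproof mechanisms achieves this rate (Theorem~\ref{thm:uni}). The lower bounds assume neither anonymity nor any restriction on the outputs.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:idea} explains the arguments shared by the proofs, which occupy Sections~\ref{sec:obn}--\ref{sec:uni}. We end with related work (Section~\ref{sec:related}) and open problems (Section~\ref{sec:concl}).

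\section{Preliminaries}\label{sec:prelim}

There are $n$ agents on $[0,1]$. An agent of type 0 at $s$, written $s^-$, has utility $|y-s|$ for a facility at $y\in[0,1]$. An agent of type 1 at $s$, written $s^+$, has utility $1-|y-s|$. In the \emph{obnoxious model} all agents have type 0. In the \emph{dual model} both types occur, and both type and location are private. A \emph{configuration} $\C$ lists the reports.

We let $SW(\C,y)$ be the \emph{average} utility at $y$, and $OPT(\C)=\max_y SW(\C,y)$. Every agent's utilities at $0$ and at $1$ add up to $1$, so
\[
1/2\le OPT(\C)\le 1 .
\]

A mechanism $f$ maps a configuration of any size and a prediction $p\in[0,1]$ to a random point $f(\C,p)\in[0,1]$. Its expected welfare is $F(\C,p)$. It is \emph{strategyproof} (in expectation) if no agent can ever raise its expected utility by misreporting. It is \emph{universally strategyproof} if it is a probability distribution over deterministic strategyproof mechanisms.

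\begin{definition}
A mechanism is \emph{$\gamma$-robust} if $F(\C,p)\ge OPT(\C)/\gamma$ for all $\C$ and $p$. It is \emph{$\beta$-consistent} if $F(\C,p)\ge OPT(\C)/\beta$ whenever $p$ is an optimal location for $\C$.
\end{definition}

Most of the work concerns the prediction $p=0$. In that case we write $F(\C)$ for $F(\C,0)$, and $M(\C)=\E[f(\C,0)]$. The \emph{gain function} of a lottery $Y$ on $[0,1]$ is
\begin{equation}\label{eq:gain}
g(s)=\E|Y-s|-s=\E\big[Y-2\min(Y,s)\big]=\E[Y]-2\int_0^s\Pr[Y>t]\,dt .
\end{equation}
When $Y$ replaces the point $0$, agent $s^-$ gains $g(s)$ and agent $s^+$ gains $-g(s)$. The function $g$ is convex and nonincreasing, with $g(0)=-g(1)=\E[Y]$. In particular
\begin{equation}\label{eq:lip}
|F(\C)-SW(\C,0)|\le M(\C).
\end{equation}
Conversely, every convex piecewise linear $g$ with slopes in $[-2,0]$ and $g(0)=-g(1)$ is a gain function: take $\Pr[Y>t]=-g'(t+)/2$ for $0\le t<1$. Finally, $(z)_+$ denotes $\max(z,0)$.

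\section{Results}\label{sec:results}

Our upper bounds allow every prediction in $[0,1]$. Our lower bounds use only the prediction $0$, and they invoke consistency only where $0$ is the unique optimum. The theorems therefore also hold with predictions restricted to $\{0,1\}$, as in \cite{ib}.

We begin with the obnoxious model. Let $\theta(t)=\frac1{2(1-t)}$ for $t\le1/2$, and $\theta(t)=1$ for $t\ge1/2$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Prediction}
\Input{$x_1,\ldots,x_n\in[0,1]$.}
\Output{$0$. (Reflect the segment if $p=1$. Treat $0<p<1$ as $0$.)}
Draw $t$ uniformly from $[0,1]$.\\
Let $H(t)$ be the fraction of agents with $x_i<t$.\\
If $H(t)\le\theta(t)$, return $0$.\\
Otherwise return $1$ with probability $\frac{t}{1-t}$ and $t$ with probability $\frac{1-2t}{1-t}$.
\caption{Random threshold voting.}\label{alg:obn}
\end{algorithm}

\begin{theorem}\label{thm:obn}
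In the obnoxious model, Algorithm~\ref{alg:obn} is strategyproof, $1$-consistent and $\frac{1+\ln2}{1-\ln2}$-robust. No strategyproof $1$-consistent mechanism is $\gamma$-robust for any $\gamma<\frac{1+\ln2}{1-\ln2}$.
\end{theorem}

\subsection{The case of dual preferences}

Let $\gamma_{\rm exp}(\eps)$ be the infimum of those $\gamma$ for which the dual model has a strategyproof, $(1+\eps)$-consistent and $\gamma$-robust mechanism. Define $\gamma_{\rm uni}(\eps)$ and $\gamma_{\rm det}(\eps)$ likewise for universally strategyproof and for deterministic strategyproof mechanisms.

Algorithm~\ref{alg:dual} uses a family of lotteries $Y_I$, indexed by intervals, that we construct in Section~\ref{sec:dualub}.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Prediction}
\Input{A configuration; integers $q,N\ge2$.}
\Output{$0$. (Lemma~\ref{lem:reduce} handles other predictions.)}
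Let $m=q^{-q}/4$ and $k=\lceil 4qN\ln N\rceil$.\\
Sample $k$ agents uniformly and independently.\\
Let $x$ be the maximum of $m$ and the sampled type 0 locations.\\
Let $x'$ be the minimum of $2m$ and the sampled type 1 locations.\\
If $x<x'$, return a sample of $Y_{[x,x']}$. Otherwise return $0$.
\caption{The sampled gap mechanism.}\label{alg:dual}
\end{algorithm}

\begin{theorem}\label{thm:dual}
In the dual model, Algorithm~\ref{alg:dual} is strategyproof, $(1+N^{1-q})$-consistent and $32q^q\lceil4qN\ln N\rceil$-robust. Moreover, as $\eps\to0$,
\[
\gamma_{\rm exp}(\eps)=\exp\Big((\sqrt2+o(1))\sqrt{\ln(1/\eps)\,\ln\ln(1/\eps)}\Big).
\]
In particular, no strategyproof $1$-consistent mechanism has bounded robustness.
\end{theorem}

\begin{theorem}\label{thm:uni}
As $\eps\to0$, we have $\gamma_{\rm det}(\eps)=\Theta(1/\eps)$ and $\gamma_{\rm uni}(\eps)=\Theta(\eps^{-1/3})$.
\end{theorem}

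\section{Proof Idea for Theorems~\ref{thm:obn},~\ref{thm:dual} and~\ref{thm:uni}}\label{sec:idea}

\noindent\textbf{Lower bounds:} Consistency forces $M(\C)$ to be small on certain simple configurations. We use strategyproofness to transfer this to a ``staircase'' configuration on which $0$ is a poor location, and then apply~\eqref{eq:lip}. Until the end of Lemma~\ref{lem:flat}, fix a strategyproof mechanism and the prediction $0$. The first lemma is a standard observation (cf.\ partial group strategyproofness in \cite{lswz}).

\begin{lemma}\label{lem:move}
If some agents change their reports to a common report $\tau$, then the expected utility of the outcome, evaluated according to $\tau$, does not decrease.
\end{lemma}
\begin{proof}
Change the reports one at a time. If the utility decreased at some step, an agent whose true report is $\tau$ would gain by submitting the old report.
\end{proof}

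\begin{lemma}\label{lem:stair}
Partition the agents into groups $G_0,\ldots,G_J$, where $G_0$ may be empty, and let $0\le s_j<z_j\le1$ for $1\le j\le J$. Let $\Sc$ place $G_0$ at $1^-$ and each other $G_j$ at $z_j^-$. For $1\le j\le J+1$, let $\Pc_j$ place $G_0,\ldots,G_{j-1}$ at $1^-$ and all remaining agents, if any, at $s_j^-$. Then
\[
M(\Sc)\prod_{j=1}^J(z_j-s_j)\le\sum_{j=1}^{J+1}M(\Pc_j).
\]
\end{lemma}
\begin{proof}
Obtain $\Sc_j$ from $\Sc$ by moving $G_1,\ldots,G_{j-1}$ to $1^-$. Thus $\Sc_1=\Sc$ and $\Sc_{J+1}=\Pc_{J+1}$. For $j\le J$, let $g$ be the gain function of the outcome on $\Sc_j$. Lemma~\ref{lem:move} gives $g(z_j)\ge-M(\Sc_{j+1})$ and $g(s_j)\le M(\Pc_j)$. By convexity,
\[
(1-s_j)g(z_j)\le(1-z_j)g(s_j)+(z_j-s_j)g(1).
\]
Since $g(1)=-M(\Sc_j)$, we get $(z_j-s_j)M(\Sc_j)\le M(\Pc_j)+M(\Sc_{j+1})$. Now iterate, using $z_j-s_j\le1$.
\end{proof}

In the dual model, opposite types at nearby locations almost cancel, so a small minority can decide the optimum. To use this, fix a set of $\delta n$ agents, called the \emph{reserve}, with $0<\delta<1$. Split the other agents into two groups of equal size. Let $\C(x,x')$ place the reserve at $1^-$, the first group at $x^-$ and the second group at $(x')^+$. Let $\D$ place the reserve and the first group at $1^-$, and the second group at $0^-$.

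\begin{lemma}\label{lem:flat}
Suppose the mechanism is $(1+\eps)$-consistent. Then $M(\C(x,x'))\le2\eps/\delta$ whenever $x\ge(1-\delta/2)x'$. Also $M(\D)\le\eps/\delta$ and $M(1^-,\ldots,1^-)\le\eps$.
\end{lemma}
\begin{proof}
Suppose $SW(\C,y)\le SW(\C,0)-\kappa y$ for all $y$, where $\kappa>0$. Then $0$ is the unique optimum, and $\kappa M(\C)\le OPT(\C)-F(\C)\le\eps$. For $\C(x,x')$, equation~\eqref{eq:gain} gives
\[
SW(\C(x,x'),y)-SW(\C(x,x'),0)=-\delta y+(1-\delta)\big(\min(y,x')-\min(y,x)\big).
\]
Since $\min(y,x)\ge(1-\delta/2)\min(y,x')$, we may take $\kappa=\delta/2$. For the other two configurations take $\kappa=\delta$ and $\kappa=1$.
\end{proof}

\noindent\textbf{Upper bounds:} In the dual model it suffices to prove additive guarantees for the prediction $0$.

\begin{lemma}\label{lem:reduce}
Let $0<\eps\le1$ and $v>0$. Suppose a strategyproof mechanism for the prediction $0$ satisfies $F(\C)\ge v$ always, and $F(\C)\ge OPT(\C)-\eps/4$ whenever $0$ is optimal. Then it extends to a strategyproof, $(1+\eps)$-consistent and $(2/v)$-robust mechanism for all predictions. The extension preserves determinism and universal strategyproofness.
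\end{lemma}
\begin{proof}
By reflection assume $p\le1/2$. Replace each location $s$ by $(s-p)_+/(1-p)$, keep the types, run the given mechanism to get $Y$, and output $p+(1-p)Y$. Each agent's utility equals $1-p$ times its transformed utility at $Y$, plus a nonnegative constant. So incentives are preserved and the welfare is at least $v/2$.

If $p$ is optimal, then $0$ is optimal for the transformed configuration. The welfare is then at least $OPT-\eps/4\ge(1-\eps/2)OPT\ge OPT/(1+\eps)$.
\end{proof}

Say that an agent \emph{accepts} the interval $[a,b]$ if it is $s^-$ with $s\le a$, or $s^+$ with $s\ge b$. If the prediction is correct, only short intervals can be accepted almost unanimously.

\begin{lemma}\label{lem:accept}
If $0$ is optimal and $0\le a<b\le1/2$, then a fraction at least $\frac{b-a}{2b}$ of the agents do not accept $[a,b]$.
\end{lemma}
\begin{proof}
Call this fraction $\delta$, and move the facility from $0$ to $a+b$. By~\eqref{eq:gain}, accepting agents gain at least $b-a$ and the others lose at most $a+b$. Hence $(1-\delta)(b-a)\le\delta(a+b)$.
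\end{proof}

The question in Theorem~\ref{thm:dual} thus becomes how quickly the expected displacement of the facility can vanish as the gap between the two types closes. Our lotteries make it vanish like the $(q-1)$th power of the gap, at the price of working within distance about $q^{-q}$ of the prediction. The lower bound shows that essentially this price must be paid.

\section{Proof of Theorem~\ref{thm:obn}}\label{sec:obn}

Let $\mu$ be the mean location of the agents. Welfare is convex in $y$, equal to $\mu$ at $0$ and to $1-\mu$ at $1$. If an interior point is optimal then welfare is constant, so it is enough to treat $p=0$. Put
\[
c=\int_0^1(1-\theta(t))\,dt=\frac{1-\ln2}2,\qquad\text{so that}\qquad\frac{1-c}c=\frac{1+\ln2}{1-\ln2}.
\]

\noindent\textbf{Strategyproofness:} Fix $t<1/2$; for larger $t$ the output is always $0$. The lottery in the last line of Algorithm~\ref{alg:obn} has mean $2t$. Its gain function $g_t$ vanishes at $t$, and has slope $-2$ before $t$ and slope $-\frac{2t}{1-t}$ after $t$. So the agents counted by $H(t)$ prefer this lottery to $0$, and the others weakly prefer $0$. No misreport can move the vote in an agent's favor.

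\medskip\noindent\textbf{Consistency:} If $H(t)>\theta(t)$ for some $t$, then $\mu\le1-(1-t)H(t)<1/2$. Hence the output is $0$ whenever $0$ is optimal.

\medskip\noindent\textbf{Robustness:} We may assume $\mu<1/2$, so $OPT=1-\mu$. The function $H$ is a nondecreasing, left-continuous step function with $H(0)=0$. Therefore $T=\{t:H(t)>\theta(t)\}$ is a finite disjoint union of open intervals $(a,b)\subseteq(0,1/2)$, each with $H(b)\le\theta(b)$. Define
\[
\psi(s)=\frac{s-c}{1-c}+\int_Tg_t(s)\,dt .
\]
Then $F(\C)-\frac c{1-c}OPT(\C)=\frac1n\sum_i\psi(x_i)$, and we must show that this is nonnegative. The function $\psi$ is increasing, because $T$ has length at most $1/2$ and all slopes of $g_t$ are at least $-2$.

Let $\widetilde H$ equal $\theta(b)$ on each component $(a,b)$ of $T$, and $\theta$ elsewhere. It is nondecreasing, and $\widetilde H\ge\max(H,\theta)$. Let $Z\in[0,1]$ be a random variable whose distribution function agrees with $\widetilde H$ almost everywhere on $[0,1]$. By stochastic dominance it suffices to prove $\E[\psi(Z)]\ge0$. We have
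\[
\E[Z]=c-\sum_{(a,b)}\Delta_{ab},\qquad\text{where }\Delta_{ab}=\int_a^b(\theta(b)-\theta(t))\,dt .
\]
So it suffices to prove, for each component,
\begin{equation}\label{eq:comp}
\int_a^b\E[g_t(Z)]\,dt\ge\frac{\Delta_{ab}}{1-c}.
\end{equation}

Write $\ell=b-a\le1/2$. Since $1-\widetilde H$ is nonincreasing, its average over $[t,1]$ is at most $\E[Z]\le c$. Also $\widetilde H\ge1/2$. For $t\in(a,b)$ it follows that
\begin{align*}
\E[g_t(Z)]&=2\int_0^t\widetilde H-\frac{2t}{1-t}\int_t^1(1-\widetilde H)\\
&\ge a+2(t-a)\theta(b)-2tc=a\ln2+2(t-a)(\theta(b)-c).
\end{align*}
Now $\theta(b)\le1$ and $\theta(b)-c=\theta(b)(\ln2+2cb)$. The left side of~\eqref{eq:comp} is therefore at least
\[
a\ell\ln2+\ell^2(\theta(b)-c)\ge\theta(b)\ell^2(0.69+1.38a+0.3\ell).
\]
On the other hand, $\frac1{1-t}\le1+2t$ on $[0,1/2]$, so
\[
\Delta_{ab}=\theta(b)\int_a^b\frac{b-t}{1-t}\,dt\le\theta(b)\ell^2\Big(\frac12+a+\frac\ell3\Big).
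\]
As $\frac1{1-c}<1.2$, the right side of~\eqref{eq:comp} is at most $\theta(b)\ell^2(0.6+1.2a+0.4\ell)$. Since $\ell\le1/2$, this proves~\eqref{eq:comp}.

\medskip\noindent\textbf{Lower bound:} Take any strategyproof $1$-consistent mechanism and $0<\eta\le1/4$. Apply Lemma~\ref{lem:stair} with $J=n$, $G_0=\emptyset$, $G_j=\{j\}$, and
\[
s_j=\Big(1-\frac n{2(n-j+1)}\Big)_++\eta,\qquad z_j=s_j+\eta .
\]
For $j\le n$ the mean location in $\Pc_j$ is $1-\frac{n-j+1}n(1-s_j)>1/2$, and in $\Pc_{n+1}$ it is $1$. So $0$ is the unique optimum of every $\Pc_j$, and $M(\Pc_j)=0$. Hence the mechanism outputs $0$ on $\Sc$ with probability one.

As $n\to\infty$ and $\eta\to0$, the mean location $\mu$ of $\Sc$ tends to $\int_{1/2}^1(1-\frac1{2u})\,du=c$. The ratio on $\Sc$ is at least $(1-\mu)/\mu$, which tends to $(1-c)/c$. \qed

\section{Proof of Theorem~\ref{thm:dual}}\label{sec:dual}

Throughout this section $\Lambda=\ln(1/\eps)$.

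\subsection{The upper bound}\label{sec:dualub}

Recall that $m=q^{-q}/4\le1/16$. Put $B=m^{2-q}/q$ and $A=q^qB=B/(4m)$. For an interval $I=[x,x']\subseteq[m,2m]$ of length $L>0$, define the lines
\[
\ell_1(s)=AL^{q-1}\big(L+q(x-s)\big),\qquad \ell_2(s)=-BL^{q-1}\big(L+q(s-x')\big).
\]
Let $g_I=\max(\ell_1,\ell_2)$ on $[m,1]$. Set $g_I(0)=-g_I(1)$ and interpolate linearly on $[0,m]$.

\begin{lemma}\label{lem:lottery}
The functions $g_I$ have the following properties.
\begin{enumerate}
\item[(a)] For $s\in[m,1]$ we have $-B(s-x)_+^q\le g_I(s)\le A(x'-s)_+^q$. The left inequality is tight at $s=x'$ and the right one at $s=x$.
\item[(b)] Let $I\subseteq I'=[a,b]\subseteq[m,2m]$. Then $0\le g_I(s)\le g_{I'}(s)$ for $s\le a$, and $g_{I'}(s)\le g_I(s)\le0$ for $s\ge b$.
\item[(c)] $g_I$ is the gain function of a lottery $Y_I$ with $\E[Y_I]\le m(L/m)^{q-1}$ and $\Pr[Y_I=0]\ge1/2$. Also $\Pr[Y_{[m,2m]}=1]=m/2$.
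\end{enumerate}
\end{lemma}
\begin{proof}
(a) The line $\ell_1$ is tangent at $x$ to the convex function $A(x'-s)_+^q$, so it lies below that function. The line $\ell_2$ is tangent at $x'$ to the concave function $-B(s-x)_+^q$, so it lies above that function. With $r=(x'-s)/L$ we also have
\[
\ell_2(s)=BL^q(qr-1)\le BL^q(qr)_+^q=A(x'-s)_+^q .
\]
This proves both inequalities, and shows that $\ell_1(x)\ge\ell_2(x)$. Further, $\ell_1(x')=-(q-1)AL^q\le\ell_2(x')$, and $\ell_1-\ell_2$ is decreasing. Hence $g_I=\ell_1$ on $[m,x]$ and $g_I=\ell_2$ on $[x',1]$, which gives tightness.

(b) For $s\le x$, the value $\ell_1(s)$ is positive and increasing in $x'$. Its derivative in $x$ is $-Aq(q-1)L^{q-2}(x-s)\le0$. So it grows when $I$ is enlarged, as long as $s\le x$. Symmetrically, for $s\ge x'$ the value $-\ell_2(s)$ is positive and grows when $I$ is enlarged. This settles $s\ge m$. For $s<m$ use $g_I(s)=(1-\frac sm)(-g_I(1))+\frac smg_I(m)$.

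(c) Let $Q=qBL^{q-1}=m(L/m)^{q-1}\le m$. Then $g_I(0)=BL^{q-1}(L+q(1-x'))$ lies in $[Q/2,Q]$, whereas
\[
\ell_1(0)\le qAL^{q-1}x'\le2mqAL^{q-1}=Q/2 .
\]
So $g_I$ is at least as steep as $\ell_1$ on $[0,m]$. It is therefore convex and decreasing on $[0,1]$. Since $g_I(0)\le m$ and $g_I(m)\ge0$, all its slopes are at least $-1$. Its last slope is $-Q$. The claims now follow from~\eqref{eq:gain} and its converse.
\end{proof}

\noindent\textbf{Strategyproofness:} Fix the sample and an agent in it, located at $s$. Let $a$ and $b$ be the values of $x$ and $x'$ computed without this agent. If $a\ge b$ the output is always $0$. Otherwise every report leads to $0$ or to some $Y_I$ with $I\subseteq[a,b]$. We use Lemma~\ref{lem:lottery}.

Suppose the agent has type 0. If $s\le a$, the truth yields $Y_{[a,b]}$, which is best by (b). If $s>a$, the truth yields gain $A(b-s)_+^q$, which no report exceeds, by (a).

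Suppose the agent has type 1. If $s\ge b$, the truth yields $Y_{[a,b]}$, which is best by (b). If $a<s<b$, it yields gain $B(s-a)^q$, which is best by (a). If $s\le a$, it yields gain $0$, and no report has positive gain, by (b).

\medskip\noindent\textbf{Robustness:} An agent that does not accept $[m,2m]$ has utility at least $m$ at $0$, and $0$ is output with probability at least $1/2$. If such agents form a fraction at least $\frac1{2k}$, then $F(\C)\ge\frac m{4k}$.

Otherwise the mechanism uses $Y_{[m,2m]}$ with probability at least $1/2$. This lottery puts mass at least $m/2$ on each endpoint, so it gives every agent utility at least $m/2$. In both cases $F(\C)\ge\frac m{4k}$.

\medskip\noindent\textbf{Consistency:} Suppose $0$ is optimal, and cut $[m,2m]$ into $N$ equal cells. By Lemma~\ref{lem:accept}, a given cell is accepted by the whole sample with probability at most $(1-\frac1{4N})^k\le N^{-q}$. If no cell is accepted by the whole sample, then $x'-x\le2m/N$. By~\eqref{eq:lip} and Lemma~\ref{lem:lottery}(c),
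\[
OPT(\C)-F(\C)\le M(\C)\le m\big((2/N)^{q-1}+N^{1-q}\big)\le 2^qmN^{1-q}\le N^{1-q}/4 .
\]

Lemma~\ref{lem:reduce} now gives consistency $1+N^{1-q}$ and robustness $8k/m=32q^qk$. Choose $q=\lceil\sqrt{2\Lambda/\ln\Lambda}\,\rceil$ and $N=\lceil\eps^{-1/(q-1)}\rceil$. Then
\[
\ln\gamma_{\rm exp}(\eps)\le q\ln q+\frac\Lambda{q-1}+O(\ln\Lambda)=(\sqrt2+o(1))\sqrt{\Lambda\ln\Lambda}.
\]

\subsection{The lower bound}

Fix a strategyproof $(1+\eps)$-consistent mechanism. The main step bounds how fast $M(\C(x,x'))$ can grow as the two groups move apart.

\begin{lemma}\label{lem:growth}
Fix a reserve of $\delta n$ agents, with $0<\delta<1$ and $(1-\delta)n$ even. Let $\Pc$ place the reserve at $1^-$ and everyone else at $w^-$, where $0<w<1$. For every integer $K\ge2$,
\[
M(\Pc)\le\frac{18\,\eps}{\delta w^3}\Big(\frac{5\cdot81^K}w\Big)^{\lceil\log_K(2/\delta)\rceil}.
\]
\end{lemma}
\begin{proof}
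Let $g_{x,x'}$ be the gain function of the outcome on $\C(x,x')$. The gains of the two groups are $U(x,x')=g_{x,x'}(x)$ and $W(x,x')=-g_{x,x'}(x')$. By Lemma~\ref{lem:move},
\begin{equation}\label{eq:sandwich}
-W(x,s)\le g_{x,x'}(s)\le U(s,x')\qquad\text{for all }s\in[0,1].
\end{equation}
Put $\eta=2\eps/\delta$. Call a pair $(x,x')$ \emph{$r$-close} if $w\le x\le x'\le\min(1,e^rx)$. Let $h(r)$ be the supremum of $\max\{\eta,U(x,x'),W(x,x')\}$ over all $r$-close pairs. Lemma~\ref{lem:flat} gives $h(r)=\eta$ for $r\le\delta/2$.

\smallskip\noindent\emph{Step 1. If $0<r\le1$, $i\ge1$ is an integer and $(x,x')$ is $ir$-close, then}
\begin{equation}\label{eq:W}
W(x,x')\le9^ih(r).
\end{equation}
Suppose $(x,x')$ is not $r$-close. Let $\rho=e^{r/2}<2$, $t=x'/\rho$ and $s=x'/\rho^2>x$. Then $(1+\rho)t=\rho s+x'$, and $(s,x')$ is $r$-close. Convexity of $g=g_{x,x'}$ and~\eqref{eq:sandwich} give
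\[
W(x,x')=-g(x')\le\rho\, g(s)-(1+\rho)g(t)\le\rho\, h(r)+(1+\rho)W(x,t).
\]
That is, $W(x,x')+h(r)\le(1+\rho)\big(W(x,t)+h(r)\big)$. After at most $2i-2$ such steps we reach an $r$-close pair. Hence $W(x,x')+h(r)\le2\cdot3^{2i-2}h(r)$, which implies~\eqref{eq:W}.

\smallskip\noindent\emph{Step 2. If $w\le x<x'\le1$ and $x''=\min(1,2x'-x)$, then}
\begin{equation}\label{eq:U}
U(x,x')\le\eta+\frac2w\big(\eta+W(x,x'')\big).
\end{equation}
Write $g=g_{x,x'}$, $M=M(\C(x,x'))$ and $L=x'-x$. If $x''=1$, then $U(x,x')\le M$ and $0\le M=-g(1)\le W(x,1)$, which suffices.

Otherwise $x''=x'+L<1$. By~\eqref{eq:sandwich} and Lemma~\ref{lem:flat}, $g(x')\le U(x',x')\le\eta$. With $\nu=L/(1-x')\in[L,1)$, convexity gives
\[
-W(x,x'')\le g(x'')\le(1-\nu)g(x')+\nu g(1)\le\eta-LM .
\]
Convexity also gives
\[
\frac{g(x)-g(x')}L\le\frac{g(0)-g(x)}x\le\frac{2M}w .
\]
So $U(x,x')\le\eta+2LM/w$ and $LM\le\eta+W(x,x'')$, proving~\eqref{eq:U}.

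\smallskip\noindent\emph{Step 3.} Let $0<r\le1$. If $(x,x')$ is $Kr$-close, then $(x,x'')$ is $2Kr$-close, because $x''/x\le2x'/x-1\le(x'/x)^2$. Combining~\eqref{eq:W} and~\eqref{eq:U}, and using $U(x,x)\le\eta$, we get
\[
h(Kr)\le\frac{5\cdot81^K}w\,h(r).
\]
Iterating yields $h(1)\le(5\cdot81^K/w)^{\lceil\log_K(2/\delta)\rceil}\eta$.

Finally, the utility of $1^+$ is the position of the facility. So Lemma~\ref{lem:move} and~\eqref{eq:W} give
\[
M(\Pc)\le M(\C(w,1))=W(w,1)\le9^{\lceil\ln(1/w)\rceil}h(1)\le9w^{-3}h(1).\qedhere
\]
\end{proof}

We now build the staircase. Fix an integer $J\ge1$ and a constant $0<\kappa<\sqrt2/(J+1)$, and let $\eps\to0$. Put
\[
b=\big\lceil e^{\kappa\sqrt{\Lambda\ln\Lambda}}\big\rceil,\qquad X=\ln b,\qquad K=\lceil X/\ln X\rceil,\qquad n=2b^J .
\]
Then $X=o(\Lambda)$ and $X^2/\ln X=(2\kappa^2+o(1))\Lambda$. Also $K=o(X)$ and $\ln K\sim\ln X$.

In Lemma~\ref{lem:stair}, let $G_0\cup\dots\cup G_{j-1}$ consist of the first $2b^{j-1}$ agents, for $1\le j\le J+1$. Take $s_j=b^{-j}$ and $z_j=2b^{-j}$. For $j\le J$, Lemma~\ref{lem:growth} applies to $\Pc_j$ with $\delta=b^{-(J+1-j)}$ and $w=b^{-j}$. It gives
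\begin{align*}
M(\Pc_j)&\le\exp\Big(-\Lambda+\big(j(J+1-j)+o(1)\big)\frac{X^2}{\ln X}\Big)\\
&\le\exp\Big(-\Big(1-\frac{(J+1)^2\kappa^2}2-o(1)\Big)\Lambda\Big)=e^{-\Omega(\Lambda)}.
\end{align*}
Also $M(\Pc_{J+1})\le\eps$ by Lemma~\ref{lem:flat}. Hence $M(\Sc)\le b^{J^2}e^{-\Omega(\Lambda)}\le b^{-J}$ for small $\eps$.

The group $G_0$ contributes $b^{-J}$ to $SW(\Sc,0)$, and every other group contributes at most $2b^{-J}$. By~\eqref{eq:lip}, $F(\Sc)\le(2J+2)b^{-J}$. Since $OPT(\Sc)\ge1/2$, the robustness is at least
\[
\frac{b^J}{4J+4}=\exp\big((J\kappa+o(1))\sqrt{\Lambda\ln\Lambda}\big).
\]
The product $J\kappa$ can be made arbitrarily close to $\sqrt2$. \qed

\section{Proof of Theorem~\ref{thm:uni}}\label{sec:uni}

Assume $0<\eps<1$.

\subsection{Upper bounds}

We check the hypotheses of Lemma~\ref{lem:reduce}. Once its coins are fixed, each mechanism below is constant or a threshold vote between two points, and hence strategyproof.

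\medskip\noindent\textbf{Deterministic mechanisms:} We use the biased majority rule of \cite[Algorithm 1]{ib}, letting both types vote. Put $\delta=\eps/4$. Output $1$ if more than a fraction $1-\delta$ of the agents strictly prefer $1$ to $0$, and output $0$ otherwise. A fraction at least $\delta$ of the agents have utility at least $1/2$ at the output, so $F(\C)\ge\delta/2$. Clearly $F(\C)\ge SW(\C,0)-\delta$. Hence $\gamma_{\rm det}(\eps)\le16/\eps$.

\medskip\noindent\textbf{Universally strategyproof mechanisms:} Put $\delta=(\eps/32)^{1/3}$. With probability $1-\delta$ output $0$. Otherwise draw $t$ uniformly from $[1/4,1/2]$. Say that $t$ \emph{passes} if a fraction at least $1-\delta$ of the agents strictly prefer $2t$ to $0$. Output $2t$ if $t$ passes, and $0$ if not.

If $SW(\C,0)\ge\delta/4$, then $F(\C)\ge\delta(1-\delta)/4$. Otherwise a fraction at least $1-\delta$ of the agents are $s^-$ with $s<1/4$ or $s^+$ with $s>3/4$. They make every $t$ pass and have utility at least $1/4$ at $2t$. So again $F(\C)\ge\delta(1-\delta)/4$.

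Suppose $0$ is optimal and $t_1<t_2$ both pass. Then a fraction at least $1-2\delta$ of the agents accept $[t_1,t_2]$, so $t_2-t_1\le2\delta$ by Lemma~\ref{lem:accept}. Thus a random $t$ passes with probability at most $8\delta$, and a passing $t$ loses at most $\delta$ in welfare. The expected loss is at most $8\delta^3=\eps/4$. Hence $\gamma_{\rm uni}(\eps)=O(\eps^{-1/3})$.

\subsection{Lower bounds}

We use one published result \cite[Theorem 4]{fs}, which builds on \cite{in}: \emph{for each $n$, a deterministic strategyproof mechanism for the obnoxious model on a segment has at most two possible outputs.}

Let $\varphi$ be a deterministic strategyproof mechanism for the dual model, with $n$ and the prediction $0$ fixed. On configurations of type 0 agents its set of outputs is then $\{a,b\}$ for some $a\le b$. Put $t=(a+b)/2$. By Lemma~\ref{lem:move}, $a=\varphi(1^-,\ldots,1^-)$.

\begin{lemma}\label{lem:det}
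Fix a reserve and two groups as in Section~\ref{sec:idea}. Suppose $a<b$, and that $\varphi$ outputs $b$ when the reserve reports $1^-$ and everyone else reports $0^-$. If $x<t<x'$, then $x\le\varphi(\D)+\varphi(\C(x,x'))$.
\end{lemma}
\begin{proof}
If $\varphi(\D)=b$ we are done, so let $\varphi(\D)=a$. Each comparison below is an application of Lemma~\ref{lem:move}.

Start from the configuration in the hypothesis and move the first group to $x^-$. The output stays $b$, because $|b-x|>|a-x|$. Next move the second group to $(x')^+$. The output $y=\varphi(\C(x,x'))$ satisfies $|y-x'|\le|b-x'|<|a-x'|$, so $y>a$.

On the other hand, $y_0=\varphi(\C(1,x'))\le\varphi(\D)=a$, and $|y-x|\ge|y_0-x|$. Since $y_0<y$, this forces $x<y$.
\end{proof}

\noindent\textbf{Deterministic mechanisms:} Let $\varphi$ be $(1+\eps)$-consistent and let $n\ge1/\eps$ be even. By Lemma~\ref{lem:flat}, $a\le\eps$. If $b\le32\eps$, the welfare on $(0^-,\ldots,0^-)$ is at most $32\eps$.

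Otherwise choose a reserve with $\delta\in[16\eps/b,32\eps/b]$ and $\delta n$ even. Choose $x<t<x'$ so close to $t$ that $x\ge b/4$ and $x\ge(1-\delta/2)x'$. Lemma~\ref{lem:flat} gives $\varphi(\D)+\varphi(\C(x,x'))\le3\eps/\delta<x$. By Lemma~\ref{lem:det}, the output must therefore be $a$ when the reserve reports $1^-$ and everyone else reports $0^-$. By Lemma~\ref{lem:move} it remains $a$ when the reserve moves to $b^-$. The welfare is then at most $a+\delta b\le33\eps$. In both cases the robustness is at least $1/(66\eps)$.

\medskip\noindent\textbf{Universally strategyproof mechanisms:} Choose the integer $J\ge1$ such that $\delta=2^{-J}$ lies in $(\eps^{1/3}/2,\eps^{1/3}]$, and let $n=2^{J+1}$. For $0\le j\le J$ let $R_j$ consist of the first $2^{j+1}$ agents, a fraction $\delta_j=2^j\delta$ of all agents. Let $\Sc$ place $R_0$ at $1^-$ and $R_j\setminus R_{j-1}$ at $(4^{-j})^-$. Then $SW(\Sc,0)\le3\delta/2$.

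For $j<J$, define $\D_j$ and $\C_j(x,x')$ using the reserve $R_j$. Cover $[4^{-j-1},4^{-j})$ by a family $\mathcal I_j$ of $O(1/\delta_j)$ open intervals $(x,x')\subseteq(0,1)$, each with $x\ge(1-\delta_j/2)x'$. We claim that every deterministic strategyproof $\varphi$ satisfies
\begin{equation}\label{eq:linear}
\varphi(\Sc)\le\varphi(1^-,\ldots,1^-)+2\delta^2+4\sum_{j<J}\Big(\varphi(\D_j)+\sum_{(x,x')\in\mathcal I_j}\varphi(\C_j(x,x'))\Big).
\end{equation}
This is clear if $\varphi(\Sc)=a$, or if $t<\delta^2$, since $b\le2t$. Otherwise $\varphi(\Sc)=b>a$ and $t\in[4^{-j-1},4^{-j})$ for some $j<J$. The members of $R_j$ strictly prefer $a$ to $b$, so the output stays $b$ as they move to $1^-$ one at a time. By Lemma~\ref{lem:move} it stays $b$ when everyone else moves to $0^-$. Choose $(x,x')\in\mathcal I_j$ containing $t$. Then $b\le2t\le4x$, and Lemma~\ref{lem:det} gives~\eqref{eq:linear}.

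None of the configurations in~\eqref{eq:linear} depends on $\varphi$. We may therefore average it over the coins of a $(1+\eps)$-consistent universally strategyproof mechanism. Lemma~\ref{lem:flat} then yields
\[
M(\Sc)\le\eps+2\delta^2+O\Big(\sum_{j<J}\eps/\delta_j^2\Big)=O(\delta).
\]
By~\eqref{eq:lip}, $F(\Sc)=O(\eps^{1/3})$, whereas $OPT(\Sc)\ge1/2$. \qed

\section{Related Work}\label{sec:related}

The closest work is \cite{ib}. We know of no published improvement of its tradeoffs in either model. Randomized mechanisms with predictions have been studied for a desirable facility \cite{bgs,barak}.

Without predictions, Cheng, Yu and Zhang \cite{cyz} gave a deterministic $3$-approximation and a randomized $3/2$-approximation for the obnoxious model on a segment. Chan, Lin and Wang \cite{clw} treat more general objectives. Dual preferences were introduced in \cite{zouli,fs}. For that model Feigenbaum and Sethuraman \cite{fs} gave a randomized $23/13$-approximation, which already puts positive probability on an interior point.

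The two groups in $\C(x,x')$ resemble a seller and a buyer, with the predicted point in the role of ``no trade''. Hagerty and Rogerson \cite{hr} showed that dominant-strategy bilateral trade essentially reduces to random posted prices. \v{C}opi\v{c} and Ponsat\'{\i} \cite{cp} showed that with risk-averse traders one can use lotteries between no trade and trade on terms that depend on the reports. The gap between Theorems~\ref{thm:dual} and~\ref{thm:uni} is a phenomenon of the same kind, although our proofs do not use those results.

\section{Conclusions and Open Problems}\label{sec:concl}

On a segment, perfect consistency is compatible with robustness $\frac{1+\ln2}{1-\ln2}$ when all agents are obnoxious, and with no smaller value. Under dual preferences it rules out bounded robustness, and the rate of divergence depends on the incentive notion. Some questions remain.
\begin{enumerate}
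\item What is the rest of the randomized tradeoff curve in the obnoxious model? Theorem~\ref{thm:obn} determines only its value at consistency $1$.
\item Our lower bounds for dual preferences use misreports of the type. What are the optimal rates when types are public?
\item Is subpolynomial robustness possible for dual preferences on squares or trees?
\end{enumerate}

\end{document}
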